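# Annual seroprevalence tables determine the force of infection within the year

Claude

*Autonomous unpublished manuscript*

**Abstract.** Serological data are usually tabulated by calendar year of the test and by age in completed years. We ask how finely such a table resolves the force of infection in time. In the two-state age-structured model, let the force of infection be the product of an unknown age factor, constant on given groups of whole years, and an unknown time factor with $d$ steps per year. We prove that a sufficiently long table with $A$ age classes determines almost every parameter if and only if $d\le A-1$. For $d=A-1$ it does so as soon as it has more cells than there are unknowns. With unbounded ages and no age factor, the table determines almost every path of a log-Gaussian prior among all nonnegative locally integrable functions. Finally, we obtain the limit of the posterior distribution, a lower bound on the sample size, and a bound on the resolution retained by the cohort approximation.

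## 1. Introduction

Many infections leave a lasting marker in the blood, so that the history of transmission can be read from the present state of a population. The standard description is the equation

$$
\partial_tq(t,a)+\partial_aq(t,a)=-\lambda(t,a)\,q(t,a),\qquad q(t,0)=1, \tag{1}
$$

where $q$ is the susceptible proportion at time $t$ and age $a$, and $\lambda$ is the force of infection. Multiplicative models $\lambda=\lambda_1(a)\lambda_2(t)$ were fitted to serial prevalence data by Ades and Nokes [2], Marschner [3] and Nagelkerke et al. [4]. Reviews can be found in [5, 6].

In practice both the date and the age are rounded to whole years. This is commonly handled by evaluating $q$ at the centre of each cell, or by keeping $\lambda$ constant over a year. Gwiazda, Miasojedow and Rosińska [1] instead put the integral of $q$ over each Age × Year box into the likelihood. They showed that a cohort approximation of width $\epsilon$ changes the posterior distribution by $O(\epsilon)$, and they fitted a periodic $\lambda_2$ to varicella data.

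For them the integration removes a bias. We ask what it reveals: **how finely does a table of Age × Year boxes resolve the force of infection in time?** We have not found this question in the literature.

One would expect a resolution of about one year. The answer is instead $1/(A-1)$ of a year, where $A$ is the number of age classes. A person's age in completed years records whether the birthday came before or after the test. Each birth cohort therefore averages the test year with its own weight, shaped by the epidemic in its year of birth. The weights are unknown, and the main difficulty is to show that the table determines them too.

Section 2 introduces the data model. In Section 3 we prove the sharp threshold, show that the resolution limit disappears for unbounded ages, and draw the consequences for the posterior distribution. Section 4 evaluates the bounds for the age groups used in [1]. Standard facts and the proofs of three lemmas are in the appendices.

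## 2. The annual table for the model (1)

### 2.1. Data model

We assume that dates and ages are uniformly distributed within each box, with no misclassification. A person tested in year $k$ at completed age $m$ is then susceptible with probability

$$
p_{k,m}=\int_k^{k+1}\!\!\int_m^{m+1}q(t,a)\,da\,dt. \tag{2}
$$

We observe independent counts $Y_{k,m}\sim \mathrm{Bin}(N,p_{k,m})$ for $1\le k\le T$ and $0\le m<\min(k,A)$. These are the cells that involve no time before $0$, so the earlier history may be arbitrary.

Let $\lambda=\lambda_1(a)\lambda_2(t)$. The age factor equals $\alpha_m>0$ on $[m,m+1)$. The $A$ classes are divided into $g$ known groups on which $\alpha_m$ is constant, and $g=A$ is allowed. We fix the scale by $\alpha_0=1$.

For the time factor put $I_i=[\frac{i-1}{d},\frac id)$ and let $\lambda_2=x_{k,i}>0$ on $k+I_i$, for $0\le k\le T$ and $1\le i\le d$. The parameter is

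$$
\theta=(\alpha,x_0,\dots,x_T)\in\Theta_T=(0,\infty)^{n_T},\qquad n_T=g-1+d(T+1).
$$

The *table* $\Phi_T(\theta)=(p_{k,m})$ is a real-analytic function of $\theta$. We say that $\theta$ is *determined by its table* if no other point of $\Theta_T$ has the same table.

### 2.2. Diagonals of the table

Put $\ell_k(s)=\int_k^{k+s}\lambda_2$ and $\xi(r)=(|I_i\cap[r,1]|)_{i=1}^d$, so that $\int_{k+r}^{k+1}\lambda_2=\langle x_k,\xi(r)\rangle$.

The cell $(j+m+1,m)$ contains people born in the years $j$ and $j+1$. Someone born at time $j+r$ and tested at time $j+m+1+s$ belongs to it exactly when $s<r$. Integrating (1) along characteristics gives

$$
p_{j+m+1,m}=C_m+\int_0^1e^{-\langle x_j,\xi(r)\rangle}W_m(r)\,dr, \tag{3}
$$

where $C_m$ is the contribution of the births in year $j+1$, and

$$
\begin{aligned}
W_m(r)&=e^{-H_m(r)}\int_0^re^{-\alpha_m\ell_{j+m+1}(s)}\,ds,\\
H_m(r)&=\sum_{h=1}^m\Big[\alpha_{h-1}\ell_{j+h}(r)+\alpha_h\big(\ell_{j+h}(1)-\ell_{j+h}(r)\big)\Big].
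\end{aligned} \tag{4}
$$

Both $C_m$ and $W_m$ depend only on $\alpha$ and $x_{j+1},\dots,x_{j+m+1}$. On each $I_i$, the function $W_m$ is a nonzero linear combination of two real exponentials.

The cells (3) with $0\le m<A_j:=\min(A,T-j)$ form the $j$-th *diagonal*. We call it *nondegenerate* if the functions $W_0,\dots,W_{A_j-1}$ are linearly independent on each $I_i$.

Write $\theta=(x_0,\eta)$ with $\eta=(\alpha,x_1,\dots,x_T)$, and let $P_\eta(x_0)$ be the diagonal $j=0$. After a shift of time by one year, $\eta\in\Theta_{T-1}$ and

$$
\Phi_T(x_0,\eta)=\big(P_\eta(x_0),\ \Phi_{T-1}(\eta)\big). \tag{5}
$$

## 3. Temporal resolution of the table

We first recall the closest work on identifiability. For age-structured epidemic equations it was studied by Perasso et al. [7] and by Renardy, Kirschner and Eisenberg [8]. There the outputs are observed continuously, so the effect of rounding does not arise.

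For finitely many observations, Sontag [9] proved that $2r+1$ generic experiments suffice for $r$ parameters of an analytic model. Amir et al. [10] extended this principle. Our cells, however, lie on a fixed grid, and each new year brings new unknowns. We use the dimension count of [9, 10] only in Lemma 3, where the past is already known.

The main step, Lemma 2, rests on Ax's theorem [11]. Its use to control unexpectedly large intersections goes back to Zilber [12]. Passing from a rank condition to global uniqueness at the cost of one extra step has a counterpart for secant varieties [13].

### 3.1. Finitely many age classes

**Theorem 1.**

(a) *Let $d\le A-1$ and*

$$
T\ \ge\ A+g-1+\frac{d(d+1)}2. \tag{6}
$$

*Then Lebesgue almost every $\theta\in\Theta_T$ is determined by its table, and $D\Phi_T(\theta)$ is injective.*

(b) *Let $d\ge A$ and let $T\ge1$ be arbitrary. For almost every $\theta$, every sufficiently small change of $(\alpha,x_T)$ can be compensated by a change of $x_0,\dots,x_{T-1}$ that leaves the table unchanged.*

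*Remark.* For $T\ge A-1$ the table has $AT-A(A-1)/2$ cells. When $d=A-1$, condition (6) says exactly that this number exceeds $n_T$. With fewer cells than unknowns, the rank theorem shows that almost no parameter is determined. At the critical resolution, (6) is therefore optimal up to one year.

We use three lemmas, proved in Appendix B.

**Lemma 1.** *Outside the zero set of a nonzero analytic function of $\theta$, all diagonals are nondegenerate. A nondegenerate $j$-th diagonal, as a function of $x_j$, has derivative of rank $\min(d,A_j)$ almost everywhere.*

**Lemma 2.** *Let $T\ge A>d$ and $\eta,\tilde\eta\in\Theta_{T-1}$, with $P_\eta$ nondegenerate. Suppose that $P_{\tilde\eta}\circ\psi=P_\eta$ for an analytic map $\psi$ on a nonempty connected open subset of $\mathbb R^d$. Then $\psi$ is the identity, and $\eta,\tilde\eta$ have the same components $\alpha,x_1,\dots,x_A$.*

**Lemma 3.** *Let $d<A\le k\le T$. For almost every $\theta$, consider the row $(p_{k,m})_{m<A}$ as a function of $x_k$ alone. Its derivative at the true $x_k$ is injective, and it takes its true value at no other point of $(0,\infty)^d$.*

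**Proof of Theorem 1.**

*Step 1: a bound on the kernel.* Let $d<A$. Denote by $\kappa_T$ the minimal dimension of $\ker D\Phi_T$. By analyticity it is attained on an open set of full measure. The empty table has $\kappa_0=g-1+d$.

By (5), the matrix $D\Phi_T$ is block triangular. Lemma 1 therefore gives

$$
\kappa_T\le\kappa_{T-1}+\max(d-T,0).
$$

Hence $\kappa_{A-1}\le g-1+d(d+1)/2$, and $\kappa_T\le\kappa_{T-1}$ for $T\ge A$.

*Step 2: each further year lowers the dimension until it is zero.* Suppose that $T\ge A$ and $\kappa_T=\kappa_{T-1}$. We show that $\kappa_T=0$.

Choose $\theta=(x_0,\eta)$ at which $\Phi_T$ and $\Phi_{T-1}$ have maximal rank, $P_\eta$ is nondegenerate with rank $d$ at $x_0$, and Lemma 3 holds for all $k$. Near $\eta$, the fibre of $\Phi_{T-1}$ is an analytic manifold $\mathcal F$ of dimension $\kappa_{T-1}$, with tangent spaces $\ker D\Phi_{T-1}$.

Consider the map $(x,\tilde\eta)\mapsto P_{\tilde\eta}(x)$ for $x$ near $x_0$ and $\tilde\eta\in\mathcal F$. By (5), its derivative has kernel $\ker D\Phi_T$. This kernel has dimension $\kappa_T=\dim\mathcal F$, so the map has constant rank $d$. Its image is thus locally a $d$-dimensional analytic manifold.

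By the inverse function theorem, each $P_{\tilde\eta}$ with $\tilde\eta\in\mathcal F$ close to $\eta$ parametrizes a neighbourhood of $P_\eta(x_0)$ in that manifold. Lemma 2 applies to $\psi=P_{\tilde\eta}^{-1}\circ P_\eta$. It shows that $\alpha,x_1,\dots,x_A$ are constant on $\mathcal F$ near $\eta$.

Consequently, every vector in $\ker D\Phi_T(\theta)$ has zero components along $\alpha,x_1,\dots,x_A$. The rows $k>A$ involve only $\alpha$ and $x_1,\dots,x_k$. Lemma 3, applied successively for $k=A+1,\dots,T$, shows that the components along these $x_k$ vanish too. So does the component along $x_0$, since $DP_\eta(x_0)$ is injective. Thus $\kappa_T=0$.

Together with Step 1, this gives $\kappa_T=0$ whenever $T\ge A-1+g-1+d(d+1)/2$. Under (6) we have $\kappa_T=\kappa_{T-1}=0$.

*Step 3: global uniqueness.* Assume (6), and write $\Phi=\Phi_T$ and $n=n_T$. Let $\Omega$ be the open set of $\theta=(x_0,\eta)$ for which $D\Phi(\theta)$ and $D\Phi_{T-1}(\eta)$ are injective and $P_\eta$ is nondegenerate.

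The complement $\Sigma$ of $\Omega$ lies in the zero set of a nonzero analytic function. By (A1), it is covered by countably many hypersurfaces. Hence $\Phi(\Sigma)$ has zero $n$-dimensional Hausdorff measure.

Choose a countable base of $\Omega$ consisting of balls $B$ on which some $n$ coordinates of $\Phi$ form an analytic diffeomorphism. Inverting these coordinates gives an analytic left inverse $\iota_B$ of $\Phi|_B$. It is defined on an open neighbourhood of $\Phi(B)$ and takes values in $B$. Since $\iota_B$ is locally Lipschitz, the set $B\cap\Phi^{-1}(\Phi(\Sigma))$ is null. So almost no $\theta$ shares its table with a point of $\Sigma$.

Suppose that (a) fails. Then there are disjoint balls $B,B'$ in the base for which $\{\theta\in B:\Phi(\theta)\in\Phi(B')\}$ has positive measure. On this set the analytic map $\chi=\iota_{B'}\circ\Phi$ satisfies $\Phi\circ\chi=\Phi$. By analyticity, the same identity holds on a nonempty open set $O\subset B$.

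Fix $\theta=(x_0,\eta)\in O$ at which Lemma 3 holds for all $k$. For $x$ near $x_0$, write $\chi(x,\eta)=(\psi(x),\tilde\eta(x))$. By (5), $\Phi_{T-1}(\tilde\eta(x))=\Phi_{T-1}(\eta)$. As $D\Phi_{T-1}$ is injective at $\tilde\eta(x)$, the function $\tilde\eta(x)$ is locally constant. Hence $P_{\tilde\eta}\circ\psi=P_\eta$ near $x_0$.

By Lemma 2, $\chi(\theta)$ and $\theta$ have the same $\alpha,x_0,\dots,x_A$. By Lemma 3, they also have the same $x_{A+1},\dots,x_T$. This contradicts $B\cap B'=\emptyset$ and proves (a).

*Step 4: the converse.* Let $d\ge A$. By Lemma 1, at almost every $\theta$ the $j$-th diagonal is a submersion in $x_j$ for each $j$. It does not depend on $x_0,\dots,x_{j-1}$. After a small change of $(\alpha,x_T)$, the implicit function theorem lets us restore the diagonals $j=T-1,\dots,0$ in turn by adjusting $x_j$. ∎

### 3.2. Unbounded ages

The threshold in Theorem 1 grows with $A$. We now show that in the limit neither the step form nor any smoothness is needed. In this subsection $\lambda=\lambda(t)$ is a nonnegative locally integrable function on $[0,\infty)$.

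Call $\mu>0$ a *plateau level* of $\lambda$ if there are integers $k_n\to\infty$ such that

$$
\epsilon_n:=\int_{k_n}^{k_n+n}|\lambda(t)-\mu|\,dt\to0.
$$

**Theorem 2.** *Suppose that $\lambda$ has infinitely many plateau levels in a bounded interval. If a nonnegative locally integrable function $\tilde\lambda$ gives the same $p_{k,m}$ for all $0\le m<k$, then $\tilde\lambda=\lambda$ almost everywhere.*

*Remark.* Let $\log\lambda$ be a stationary Ornstein–Uhlenbeck process. The event $\sup_{[k,k+n]}|\lambda-\mu|<n^{-2}$ has positive probability, so by ergodicity it occurs for infinitely many $k$. Almost surely, every positive rational number is therefore a plateau level, and the theorem applies.

Some hypothesis is necessary. If $\lambda$ has period exactly one year, all its translates have the same table.

**Proof.** Put $\Lambda(t)=\int_0^t\lambda$, define $\tilde\Lambda$ likewise, and let $D=\tilde\Lambda-\Lambda$. With $\Delta(t,a)=D(t-a)-D(t)$, equality of the tables reads

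$$
\int_k^{k+1}\!\!\int_m^{m+1}q(t,a)\big(e^{\Delta(t,a)}-1\big)\,da\,dt=0. \tag{7}
$$

Fix a plateau level $\mu$.

*Step 1: $D$ is bounded on the plateaus.* Let $k_n+2\le j\le k_n+n-2$. Everyone in the cell $(j+1,2)$ lived through the whole year $j$. Hence

$$
e^{-(\tilde\Lambda(j+1)-\tilde\Lambda(j))}\ge p_{j+1,2}\ge e^{-3\mu-\epsilon_n}.
$$

The oscillation of $D$ on $[j,j+1]$ is thus bounded independently of $j$ and $n$.

By (7), the continuous function $\Delta$ vanishes somewhere in the closed cell $(j,j-1)$. So $D$ takes a common value on $[j,j+1]$ and on $[0,2]$. It follows that $D$ is bounded on $[k_n+2,k_n+n-1]$, uniformly in $n$.

*Step 2: $D$ is nearly constant in some years.* Let $J_n=[k_n+3,k_n+n-1]$. On $J_n\times[0,1]$, the function $\Delta$ is bounded and $q=e^{-\mu a}+O(\epsilon_n)$. Summing (7) over the cells with $m=0$ gives

$$
\int_{J_n}\int_0^1e^{-\mu a}(e^\Delta-1)\,da\,dt=o(n).
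$$

For each $a\in[0,1]$, the integral $\int_{J_n}\Delta\,dt$ consists of two boundary terms and is $O(1)$. Moreover, $e^\Delta-1-\Delta\ge c\Delta^2$ on bounded sets, with $c>0$. Therefore $\int_{J_n}\int_0^1\Delta^2=o(n)$, and we can choose years $[j_n,j_n+1]\subset J_n$ with

$$
\int_{j_n}^{j_n+1}\!\!\int_0^1\big(D(t-a)-D(t)\big)^2\,da\,dt\to0.
$$

This integral dominates the variance of $D$ over the year $j_n$. Along a subsequence there is thus a constant $\delta_\mu$ such that

$$
D(j_n+s)\to\delta_\mu,\qquad D(j_n+s-a)\to\delta_\mu \tag{8}
$$

boundedly and in $L^2$, for $s,a\in[0,1]$.

*Step 3: these years determine the cohort weights.* Put $G(t)=\int_{t-1}^te^{\Lambda}$ for $t\ge1$, and define $\tilde G$ likewise. For integers $1\le c\le k$,

$$
\int_0^1e^{-\Lambda(k+s)}G(c+s)\,ds=p_{k,k-c}=\int_0^1e^{-\tilde\Lambda(k+s)}\tilde G(c+s)\,ds. \tag{9}
$$

Multiply by $e^{\Lambda(k)}$, take $k=j_n$, and use (8). For every integer $c\ge1$ we obtain

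$$
\int_0^1e^{-\mu s}G(c+s)\,ds=e^{-\delta_\mu}\int_0^1e^{-\mu s}\tilde G(c+s)\,ds. \tag{10}
$$

Now let $c$ run through the years $j_n$ chosen for another plateau level $\mu'$. By the second limit in (8), the ratio of the right integral in (10) to the left one tends to $e^{\delta_{\mu'}}$. Hence all the $\delta_\mu$ equal one constant $\delta$.

With $\delta_\mu=\delta$, both sides of (10) are entire functions of $\mu$, and they agree on a bounded infinite set. By (A2), $G=e^{-\delta}\tilde G$ on $[1,\infty)$. Differentiating, we find that $h=e^{\tilde\Lambda-\delta}-e^\Lambda$ has period one.

*Step 4: the periodic term vanishes.* We have $e^{-\Lambda}-e^{\delta-\tilde\Lambda}=h\,e^{-2\Lambda}e^{\delta-D}$. Thus (9) with $c=1$ becomes

$$
\int_0^1h(s)\,G(1+s)\,e^{-2\Lambda(k+s)}e^{\delta-D(k+s)}\,ds=0.
$$

Multiply by $e^{2\Lambda(k)}$ and let $k=j_n\to\infty$. This gives $\int_0^1h(s)G(1+s)e^{-2\mu s}ds=0$ for every plateau level $\mu$. As before, $h=0$. So $D$ is constant and $\tilde\lambda=\lambda$ almost everywhere. ∎

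### 3.3. The posterior distribution and the cohort approximation

We return to the model of Section 2.1. Let

$$
\mathcal I(\theta)=\sum_{k,m}\frac{\nabla p_{k,m}\nabla p_{k,m}^{\top}}{p_{k,m}(1-p_{k,m})}
$$

be the Fisher information for one person per cell.

**Theorem 3.**

(a) *Assume the hypotheses of Theorem 1(a). For almost every $\theta$, the matrix $\mathcal I(\theta)$ is nonsingular and the following holds. Let the prior have a continuous density, compactly supported in $\Theta_T$ and positive at $\theta$. Then the posterior is asymptotically normal in total variation, in probability under $\theta$ as $N\to\infty$. Its limiting covariance is $(N\mathcal I(\theta))^{-1}$ and its centre is $\theta+O_P(N^{-1/2})$.*

(b) *Let $\lambda_1\equiv1$, and let $\bar\theta$ correspond to a constant $\lambda=\mu>0$. There is a subspace of dimension at least $d(T+1)-2T$ such that, for each $v$ in it, the laws of the data under $\bar\theta\pm\sigma v$ are at total variation distance $O(\sqrt N\sigma^3)$ as $\sigma\to0$.*

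(c) *Let $\lambda_1\equiv1$, and let $A$ and $T$ be arbitrary. Almost no parameter is determined in the following variants of the data model:*

- *the cells are replaced by their midpoint values, and $d>2$;*
- *people are grouped by year of birth instead of age, and $d>3$;*
- *the cells are computed by the cohort approximation of [1] with $K$ cohorts per year, and $d>2K$.*

*Remark.* Part (b) shows that the information is costly near a steady state. In these directions, determining even the sign of a pattern of amplitude $\sigma$ requires $N\gtrsim\sigma^{-6}$. The same exponent appears in multireference alignment [14].

Part (c) complements the $O(\epsilon)$ estimate of [1], which concerns fixed data. To retain $d$ steps per year, the cohort width must satisfy $\epsilon\le2/d$.

**Proof.** (a) The data are $N$ independent copies of a vector of independent Bernoulli variables, whose probabilities are smooth in $\theta$ and lie in $(0,1)$. Injectivity of $D\Phi_T(\theta)$ makes $\mathcal I(\theta)$ nonsingular.

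By Theorem 1 and compactness, the tables of the parameters in the prior support that lie outside a neighbourhood of $\theta$ stay a positive distance from $\Phi_T(\theta)$. Hoeffding's inequality then supplies uniformly consistent tests against these parameters. Together with the assumption on the prior, these are the hypotheses of the Bernstein–von Mises theorem [15, Theorem 10.1], which gives the claim.

(b) Let $V$ be the primitive of the step function with values $v$, with $V(0)=0$. At $\bar\theta$,

$$
\partial_vp_{k,m}=-\int_0^1\!\!\int_0^1e^{-\mu(m+u)}\big[V(k+s)-V(k-m+s-u)\big]\,du\,ds.
$$

All these derivatives vanish under the $2T$ linear conditions

$$
\int_0^1V(k+s)\,ds=0,\qquad \int_0^1\!\!\int_0^1e^{-\mu u}V(k+s-u)\,du\,ds=0,\qquad 1\le k\le T.
$$

The quadratic Taylor terms at $\pm\sigma v$ coincide, so the two tables differ by $O(\sigma^3)$. The Kullback–Leibler divergence is $O(N\sigma^6)$, and Pinsker's inequality completes the proof.

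(c) Let $\Lambda(t)=\int_0^t\lambda_2$. The midpoint values depend only on the values of $\Lambda$ at integers and half-integers.

A cell with test year $k$ and birth year $c<k$ equals $\int_k^{k+1}e^{-\Lambda}\int_c^{c+1}e^\Lambda$. Including the cells with $c=k$, such a table depends on three numbers per year.

In the cohort approximation, births occur at the times $l/K$, and each cohort stays in a cell during a union of intervals $[l/K,(l+1)/K)$. The table therefore depends only on the numbers $\Lambda(l/K)$ and $\int_{l/K}^{(l+1)/K}e^{-\Lambda}$, of which there are $2K$ per year.

In each case the table factors through fewer than $d(T+1)$ analytic functions of $\theta$. By the rank theorem, its fibre through almost every point contains a curve. ∎

## 4. Application to the design of a varicella study

The model of [1] has four age groups, covering 2, 4, 8 and 5 completed years, and exposure starts at the first birthday. Counting age from that birthday gives our setting with $A=19$ and $g=4$. We replace the sinusoidal time factor of [1] by an arbitrary step function.

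By Theorem 1, a long table with these age classes generically resolves 18 steps per year, and not 19. For a coarser resolution we may apply the theorem to the youngest $d+1$ classes alone:

| Steps per year $d$ | Classes used | Age groups involved | Sufficient years $T$ |
|---|---|---|---|
| 2 | 3 | 2 | 7 |
| 4 | 5 | 2 | 16 |
| 12 | 13 | 3 | 93 |
| 18 | 19 | 4 | 193 |

The five years of Polish data in [1] do not meet these conditions, and we make no claim about that dataset.

## 5. Concluding remarks

The time resolution of an annual seroprevalence table is set by its number of age classes. The additional information is present only in the integrated likelihood, and it grows out of the variation between years. Midpoint evaluation discards it. So does grouping by year of birth, which might appear the more natural choice for an equation solved along cohorts.

Our results concern what the table determines, and Theorem 3(b) shows that exploiting this can require very large samples. They also rely on knowing the distribution of dates and ages within each box.

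One question remains open. For $A>d+1$, the count of cells suggests that fewer years than (6) should suffice. We expect that a table with $T\ge A$ and more cells than unknowns determines almost every parameter, but we have proved this only for $d=A-1$.

## Appendix A. Standard facts

**(A1) Triangular analytic systems.** Let $f_1,\dots,f_n$ be analytic on an open set with vector coordinates $(u,z_1,\dots,z_n)$. Suppose that $f_m$ does not depend on $z_{m+1},\dots,z_n$. Suppose also that, for any fixed values of the other variables, $f_m$ vanishes on no nonempty open set of $z_m$. Then the common zero set is covered by countably many submanifolds of codimension $n$.

Indeed, at a common zero each $f_m$ vanishes to finite order in $z_m$. So some $z_m$-derivative of $f_m$, possibly of order zero, vanishes there and has nonzero $z_m$-gradient. The gradients of these $n$ functions are independent by triangularity, and there are only countably many choices of derivatives.

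**(A2) Laplace transforms.** The Laplace transform of a compactly supported finite signed measure is entire. If it vanishes on a nonempty real open set, the measure is zero.

**(A3) Exponentials.** Exponentials of distinct linear forms are linearly independent over the rational functions.

**(A4) Ax's theorem** [11, Theorem 3], in the form we need. Let $u_1,\dots,u_\nu$ be real-analytic on a connected open subset of $\mathbb R^d$ and linearly independent over $\mathbb Q$ modulo constants. Then

$$
\operatorname{trdeg}_{\mathbb R}\mathbb R(u_1,\dots,u_\nu,e^{u_1},\dots,e^{u_\nu})\ \ge\ \nu+\operatorname{rank}(\partial_ju_i),
$$

where the rank is the generic rank.

## Appendix B. Proofs of the lemmas

Throughout, we write a diagonal in vector form as

$$
P(x)=C+\int_0^1e^{-\langle x,\xi(r)\rangle}W(r)\,dr.
$$

**Proof of Lemma 1.** The Gram determinant of the $W_m$ on $I_i$ is analytic in $\theta$. If all $\alpha_m=1$, then $H_m$ is constant, and on $I_i$ the derivative $W_m'$ is a nonzero multiple of $e^{-x_{j+m+1,i}r}$. These functions are independent when the rates are distinct. So no Gram determinant vanishes identically, and the product of all of them is the required analytic function.

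Now fix a nondegenerate $W$, and let $x_1,\dots,x_d$ denote the coordinates of $x$. Up to a nonzero scalar factor, $\partial_iP(x)$ equals

$$
\int_0^{1/d}u\,e^{-x_iu}\,W(i/d-u)\,du+e^{-x_i/d}\,c_i,
$$

where the vector $c_i$ depends only on $x_1,\dots,x_{i-1}$. By (A2) and nondegeneracy, no nonzero linear functional annihilates this expression for all $x_i>0$.

We can therefore choose $x_1,x_2,\dots$ successively so that the first $\min(d,A_j)$ columns of $DP$ are independent. By analyticity they are independent almost everywhere. ∎

**Proof of Lemma 2.** Write $P=P_\eta$, $\tilde P=P_{\tilde\eta}$ and $\tilde x=\psi(x)$. In Steps 1–4, $x_i$ denotes the $i$-th coordinate of $x$. By Lemma 1, we may shrink the domain so that $\psi$ is a local diffeomorphism.

*Step 1: an algebraic form of $P$.* On $I_i$ write $W(r)=\sum_\beta w_{i\beta}e^{\beta r}$, with distinct exponents $\beta$. By nondegeneracy, the vectors $w_{i\beta}$ span $\mathbb R^A$ for each $i$. Put

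$$
y_i=e^{-(x_i+\dots+x_d)/d},\qquad
R_i(z)=\sum_\beta\frac{e^{\beta i/d}\,w_{i\beta}}{z+\beta},\qquad
S_i(z)=\sum_\beta\frac{e^{\beta(i-1)/d}\,w_{i\beta}}{z+\beta}.
$$

Integration over each $I_i$ gives

$$
P(x)=M_0(x)+M(x)\,y.
$$

Here $M_0=C+R_d(x_d)$, and the $A\times d$ matrix $M$ has columns $M_i=R_{i-1}(x_{i-1})-S_i(x_i)$, with $R_0=0$.

Since the residues of $S_i$ span $\mathbb R^A$,

$$
\omega\cdot S_i\ \text{ is nonconstant for every }\omega\in\mathbb R^A\setminus\{0\}. \tag{11}
$$

Choosing $x_1,\dots,x_d$ successively, we see from (11) that $M$ has generic rank $d$. In the same way $\tilde P(\tilde x)=\tilde M_0(\tilde x)+\tilde M(\tilde x)\tilde y$, where we make no assumption on the rank of $\tilde M$.

*Step 2: transcendence degrees.* Regard $x,\tilde x,y,\tilde y$ as functions on the domain of $\psi$. Let $\mathbb K=\mathbb R(x,\tilde x)$ and $\mathbb L=\mathbb K(y,\tilde y)$. Let $\nu\ge d$ be the dimension over $\mathbb Q$ of the span of the $x_i$ and $\tilde x_i$ modulo constants. Then $\operatorname{trdeg}_{\mathbb R}\mathbb K\le\nu$.

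The logarithms of the $y_i$ and $\tilde y_i$ span the same rational space. Applying (A4) to a basis chosen among them gives $\operatorname{trdeg}_{\mathbb R}\mathbb L\ge\nu+d$.

The hypothesis of the lemma is the linear system

$$
My-\tilde M\tilde y=\tilde M_0-M_0
$$

with coefficients in $\mathbb K$. Let $\rho\ge d$ be the rank of $[M,\tilde M]$ over $\mathbb K$. The system expresses $\rho$ of the $2d$ quantities $y_i,\tilde y_i$ through the others. Hence

$$
\nu+d\le\operatorname{trdeg}_{\mathbb R}\mathbb L\le\operatorname{trdeg}_{\mathbb R}\mathbb K+2d-\rho\le\nu+d.
$$

It follows that $\rho=d$ and $\operatorname{trdeg}_{\mathbb R}\mathbb K=\nu$.

The rational linear relations modulo constants place the graph of $\psi$ in an affine subspace $U\subset\mathbb R^{2d}$ of dimension $\nu$. The equality $\operatorname{trdeg}_{\mathbb R}\mathbb K=\nu$ says that the graph is Zariski dense in $U$.

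Since the linear system is solvable, its augmented matrix also has rank $d$ over $\mathbb K$. Its minors are rational functions, so by density

$$
\operatorname{rank}\big[M(x),\ \tilde M(\tilde x),\ \tilde M_0(\tilde x)-M_0(x)\big]\le d \tag{12}
$$

for all $(x,\tilde x)\in U$ away from the poles.

*Step 3: $\psi$ is affine.* Suppose that $\nu>d$. Then $U$ is invariant under translation in some direction $(v,0)$ with $v\ne0$. Apply (12) at the point $(x+\tau v,\psi(x))$. Using $\tilde M_0+\tilde M\tilde y=P(x)$, we obtain

$$
\operatorname{rank}\big[M(x+\tau v),\ M_0(x)-M_0(x+\tau v)+M(x)y\big]\le d
$$

on an open set of $(x,\tau)$.

Each minor of order $d+1$ is affine in $y$, with coefficients rational in $(x,\tau)$. By (A3), all these coefficients vanish. Thus

$$
\operatorname{rank}\big[M(x+\tau v),\ M_i(x)\big]\le d\qquad\text{for every } i.
$$

Fix $x$ away from the poles with $\operatorname{rank}M(x)=d$. For all small $\tau$, the matrices $M(x+\tau v)$ and $M(x)$ then have the same column space. As $A>d$, some $\omega\ne0$ annihilates this space.

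Let $i$ be the first index with $v_i\ne0$. Then

$$
0=\omega\cdot M_i(x+\tau v)=\omega\cdot R_{i-1}(x_{i-1})-\omega\cdot S_i(x_i+\tau v_i)
$$

for all small $\tau$, which contradicts (11). Hence $\nu=d$, and $\psi(x)=Bx+b$ with an invertible matrix $B$.

*Step 4: $\psi$ is a translation.* The two sides of $P(x)=\tilde P(Bx+b)$ are Laplace transforms of vector measures. Let $\Gamma=\xi([0,1])$. This is a simple polygonal arc with one endpoint at $0$ and with $d$ edges in independent directions.

The first measure consists of an atom at $0$ and the image of $W\,dr$ under $\xi$. The second consists of an atom at $0$ and the image of $e^{-\langle b,\xi\rangle}\tilde W\,dr$ under $B^\top\xi$. Their supports are $\Gamma$ and $B^\top\Gamma$, and by (A2) the measures are equal.

So $B^\top$ maps $\Gamma$ onto itself and fixes the endpoint $0$. It therefore fixes each vertex in turn. The vertices span $\mathbb R^d$, so $B$ is the identity. Comparing the densities gives $W=e^{-\langle b,\xi\rangle}\tilde W$.

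*Step 5: recovery of the parameters.* By (4), on $I_i$ we have

$$
W_0(r)=c-c'e^{-x_{1,i}r}\qquad\text{with } c,c'>0.
$$

The largest exponent in $W_0$ is thus $0$, and the same is true of $\tilde W_0$. Multiplication by $e^{-\langle b,\xi\rangle}$ shifts the exponents on $I_i$ by $b_i$. Hence $b=0$ and $W=\tilde W$. By analyticity, $\psi$ is the identity on its whole original domain.

Finally, $W_0$ determines $\ell_1$. Suppose that $\alpha_0,\dots,\alpha_{m-1}$ and $\ell_1,\dots,\ell_m$ are known, where $1\le m<A$. The value

$$
W_m'(0+)=\exp\Big(-\sum_{h=1}^m\alpha_h\ell_h(1)\Big)
$$

determines $\alpha_m$, since $\ell_m(1)>0$. Then $H_m$ is known, and (4) determines $\ell_{m+1}$. By induction, $W$ determines $\alpha,x_1,\dots,x_A$. ∎

**Proof of Lemma 3.** Consider the pairs $(\theta,x')$ with $x'\in(0,\infty)^d$ and $x'\ne x_k$. For $0\le m<A$, let $f_m$ be the change in $p_{k,m}$ when $x_k$ is replaced by $x'$. Put $z_m=x_{k-m-1}$. Then $f_m$ does not depend on $z_{m+1},\dots,z_{A-1}$.

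Use (3) with $j=k-m-1$, and note that $H_m$ does not involve $x_k$. As a function of $z_m$, $f_m$ is the Laplace transform of a measure whose non-atomic part is the image under $\xi$ of the density

$$
e^{-H_m(r)}\int_0^r\big(e^{-\alpha_m\ell'(s)}-e^{-\alpha_m\ell_k(s)}\big)\,ds,
$$

where $\ell'$ corresponds to $x'$. This density is not identically zero, whatever the values of the other variables.

By (A2) and (A1), the common zeros of $f_0,\dots,f_{A-1}$ are covered by countably many manifolds of dimension $n_T+d-A<n_T$. Their projection to $\Theta_T$ is a null set. This proves uniqueness.

For the derivative, consider the pairs $(\theta,v)$ with $v\in\mathbb R^d\setminus\{0\}$. Let $f_m$ be the derivative of $p_{k,m}$ with respect to $x_k$ in the direction $v$. The density is now

$$
-\alpha_m\,e^{-H_m(r)}\int_0^r\langle v,\xi(0)-\xi(s)\rangle\,e^{-\alpha_m\ell_k(s)}\,ds.
$$

It is again not identically zero, and the same dimension count applies. ∎
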